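# Collision probability and the cost of testing complete positivity of flat distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bădescu and O'Donnell proved that testing whether a distribution on $[d]\times[d]$ is completely positive takes $\Omega(d/\epsilon^2)$ samples, and that learning such a distribution takes $\Omega(d^2/\epsilon^2)$. Both of their hard families are *flat*: every off-diagonal probability is within a constant factor of $1/d^2$. We study how the problems depend on a bound $\tau\ge 1/d$ on the collision probability, the mass on the diagonal.

For flat distributions, testing requires $\Omega(\tau d^2/(\epsilon^2\log^{10}d))$ samples when $\tau\le\epsilon\le c/\log^7 d$, and $O(\tau d^2\log(e\tau d)/\epsilon^2)$ samples suffice for every $\epsilon$. Thus the earlier testing bound improves by nearly a factor $\tau d$ in this range, and is optimal for flat distributions with $\tau=O(1/d)$. Without flatness, for $\tau\ge4/d$ and $\epsilon\le1/100$, we show that learning takes $\min\{\tau d^2/\epsilon^4,\,d^2/\epsilon^2\}$ samples, up to a factor $O(\log(e\tau d))$.

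## 1 Introduction

A distribution $p$ on $[d]\times[d]$ is *completely positive* (CP) if it is a mixture of distributions whose two coordinates are i.i.d. Bădescu and O'Donnell [BO19] proposed these distributions as a classical counterpart of separable quantum states. They placed the sample complexity of testing complete positivity between $\Omega(d/\epsilon^2)$ and $O(d^2/\epsilon^2)$. As evidence for the upper value, they showed that learning a CP distribution takes $\Omega(d^2/\epsilon^2)$ samples.

Call $p$ *$K$-flat* if $1/(Kd^2)\le p_{xy}\le K/d^2$ for all $x\ne y$. The testing instances of [BO19] are $2$-flat and their learning instances are $8$-flat. The two families differ sharply in their *collision probability* $\operatorname{tr}p=\sum_xp_{xx}$, which is at most $1/d$ in the first and equals $3/4$ in the second. This suggests the following problem, for constant $K\ge2$ and $1/d\le\tau\le1$.

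> Given samples from a $K$-flat distribution $p$ with $\operatorname{tr}p\le\tau$, decide whether $p$ is CP or is $\epsilon$-far in total variation distance from every CP distribution.

We prove that its sample complexity $n$ satisfies
$$
\Omega\!\left(\frac{\min\{\tau,\epsilon\}\,d^2}{\epsilon^2\log^{10}d}\right)\le n\le O_K\!\left(\frac{\tau d^2\log(e\tau d)}{\epsilon^2}\right).
$$
The lower bound (Theorem 3.4) assumes $\epsilon\le c/\log^7d$ for an absolute constant $c>0$. The upper bound (Theorem 4.3) holds for every $\epsilon$. Hence the complexity is $\widetilde\Theta(\tau d^2/\epsilon^2)$ when $\tau\le\epsilon\le c/\log^7d$. Taking $\epsilon=c/\log^7d$ and varying $\tau$, every exponent of $d$ between $1$ and $2$ occurs. When $\tau=O(1/d)$, the upper bound matches the lower bound of [BO19] up to a constant.

We also show that learning CP distributions with $\operatorname{tr}p\le\tau$ takes $\min\{\tau d^2/\epsilon^4,d^2/\epsilon^2\}$ samples, up to a factor $O(\log(e\tau d))$, provided $\tau\ge4/d$ and $\epsilon\le1/100$ (Theorem 3.5). So the diagonal mass $3/4$ in the learning bound of [BO19] can be lowered to $\max\{\epsilon^2,4/d\}$. For $5$-flat distributions with $\tau=4/d$ and $\epsilon\le1/\sqrt d$, both bounds of [BO19] are tight at once: testing takes $\Theta(d/\epsilon^2)$ samples and learning takes $\Theta(d^2/\epsilon^2)$.

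The tester is cheaper than learning because of a stability property of the CP cone (Lemma 4.1). A symmetric perturbation of relative size $\delta$ that has negligible cut norm on the mixture components moves a CP distribution only $O(\delta^2)$ away from the cone. It therefore suffices to learn $p$ to accuracy about $\sqrt\epsilon$ and to check cut norms to accuracy about $\epsilon$.

Our testing bounds need not match when $\tau$ is much larger than both $\epsilon$ and $1/d$, or when $\epsilon>c/\log^7d$. We make no claim about running time.

### 1.1 Previous work

The closest work is [BO19], whose testing instance is a hidden cut, extending Paninski's construction [Pan08]. We superimpose many such cuts on small overlapping sets. Their coefficients are chosen by moment matching, as in lower bounds for support size [VV11, WY19]; Lemma 3.1 is a standard construction of that kind. Moment matching has recently been applied to quantum spectra as well [FOW26, Wan26]. Fei [Fei26] tests properties of the support of a distribution on pairs, and Huang et al. [HKKV18] learn probability matrices of low rank. We know of no earlier published bounds for complete positivity in terms of collision probability.

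Learning a hypothesis and then verifying it in $\chi^2$-distance is the strategy of Acharya, Daskalakis and Kamath [ADK15]. We use it only at accuracy about $\sqrt\epsilon$. Our net comes from Maurey's sampling method [Pis81], and the sampling step in Lemma 3.2 is a form of Oliveira's transfer principle [Oli16]. Proposition 4.4 is a sufficient condition for complete positivity, to be compared with diagonal dominance [Kay87]. That condition charges the diagonal for the absolute sum of each row. Ours adds a constant matrix and charges for the sum of squares, together with a spectral term.

### 1.2 Outline

Section 2 fixes notation and collects tools. Section 3 proves the testing lower bound and then treats learning. Section 4 gives the tester and the stability lemma behind it.

## 2 Preliminaries

Throughout, $d$ exceeds an absolute constant and $1/d\le\tau\le1$. We write $J$ for the all-ones matrix, $\langle X,Y\rangle=\sum X_{xy}Y_{xy}$, and
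$$
\|X\|_1=\sum_{x,y}|X_{xy}|,\qquad \|X\|_\circ^2=d^2\sum_{x\ne y}X_{xy}^2,\qquad \|X\|_\square=\max_{f,g\in[-1,1]^d}f^\top Xg .
$$
The off-diagonal part of $X$ has $\ell^1$ norm at most $\|X\|_\circ$.

### 2.1 Completely positive distributions and witnesses

A matrix is CP if it is a finite sum of matrices $vv^\top$ with $v\ge0$. A CP distribution can be written as $\sum_zc_zv_zv_z^\top$, where $c$ and the $v_z$ are probability vectors. The CP matrices form a closed cone. Its dual consists of the *copositive* matrices, the symmetric $W$ with $v^\top Wv\ge0$ for all $v\ge0$. A *witness* is a copositive matrix with entries in $[-1,1]$.

**Proposition 2.1.** *If a witness has $\langle W,p\rangle\le-2\epsilon$, then $p$ is $\epsilon$-far from CP. If $p$ is symmetric and $\epsilon$-far from CP, then some witness has $\langle W,p\rangle\le-\epsilon$.*

*Proof.* The first claim is Hölder's inequality. For the second, every nonzero CP matrix $B$ satisfies $2\epsilon\le\|p-B/\|B\|_1\|_1\le2\|p-B\|_1$. So $p$ is at $\ell^1$ distance at least $\epsilon$ from the cone. Take a separating functional and symmetrize it. ∎

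We use Grothendieck's inequality in its factorization form (see [Pis12]).

**Theorem 2.2.** *For every real symmetric $R$ there is a vector $\mu\ge0$ with $\pm R\preceq\operatorname{diag}(\mu)$ and $\sum_x\mu_x\le2\|R\|_\square$.*

CP distributions with small collision probability have small nets.

**Lemma 2.3.** *For $0<\eta\le1$ there is a set $\mathcal N$ of matrices with $\log|\mathcal N|=O(\tau d^2\log(e\tau d)/\eta)$ such that every CP distribution $p$ with $\operatorname{tr}p\le\tau$ has $\|p-g\|_\circ^2\le\eta$ for some $g\in\mathcal N$.*

*Proof.* Let $w=v_z/\|v_z\|_2$ with probability $c_z\|v_z\|_2^2/\tau$, and let $w=0$ with the remaining probability. Then $p=\tau\,\mathbb Eww^\top$ and $\mathbb E\|w\|_1^2=1/\tau$. Given $w$, draw independent $m_x\sim\operatorname{Poi}(w_x/\sqrt\tau)$. Off the diagonal, $\tau^2mm^\top$ has mean $p$. Also $\mathbb E\|m\|_1\le1/\tau$ and
$$
\mathbb E\|\tau^2mm^\top\|_\circ^2\le d^2\tau^4\,\mathbb E\big(1/\tau+\|w\|_1/\sqrt\tau\big)^2\le4\tau^2d^2 .
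$$
Average $M=\lceil12\tau^2d^2/\eta\rceil$ independent copies. By Markov's inequality, some outcome has squared error at most $\eta$ and uses vectors whose entries total at most $3M/\tau$. There are at most $(e(1+\tau d))^{3M/\tau}$ such lists of nonnegative integer vectors. ∎

### 2.2 Testing under a promise

Let $\mathcal F(K,\tau)$ be the set of $K$-flat distributions with $\operatorname{tr}p\le\tau$. A tester for $\mathcal F(K,\tau)$ must accept its CP members, and reject its members that are $\epsilon$-far from all CP distributions, each with probability at least $2/3$. We use Poissonization: if $\operatorname{Poi}(n)$ samples are drawn, the cell counts are independent $\operatorname{Poi}(np_{xy})$ variables.

**Theorem 2.4** ([BO19, Section 3]). *For $\epsilon\le1/8$, a tester for $\mathcal F(2,1/d)$ needs $\Omega(d/\epsilon^2)$ samples.*

The instances are $J/d^2$ and $(J-4\epsilon\sigma\sigma^\top)/d^2$, where $\sigma$ is a random balanced sign vector. For odd $d$, set $\sigma_d=0$. This mixes the instance for $d-1$ with a fixed distribution and preserves flatness.

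**Lemma 2.5** ([CDVV14]). *Let $a,b$ have at most $d^2$ entries, all in $[0,K/d^2]$. From independent counts $X_e\sim\operatorname{Poi}(na_e)$ and $Y_e\sim\operatorname{Poi}(nb_e)$ with $n=O(Kd/u)$, one can distinguish $d^2\|a-b\|_2^2\le u$ from $d^2\|a-b\|_2^2\ge4u$ with probability $0.99$.*

Indeed, $\sum_e((X_e-Y_e)^2-X_e-Y_e)$ has mean $n^2\|a-b\|_2^2$ and variance $\sum_e\big(2n^2(a_e+b_e)^2+4n^3(a_e+b_e)(a_e-b_e)^2\big)$, so Chebyshev's inequality applies.

## 3 Hardness of testing flat distributions

We first construct two random flat distributions. Put $t=\lceil10^4\ln d\rceil$, assume $\epsilon\le10^{-5}t^{-7}$, and set
$$
D=\Big\lfloor\frac{10^{-5}}{\epsilon t^6}\Big\rfloor,\quad N=Dt^6,\quad \theta_0=\frac1{4t^5},\quad k=\Big\lceil\frac2{\min\{\tau,\epsilon\}}\Big\rceil,\quad M=\Big\lfloor\frac{td^2}{k^2}\Big\rfloor .
$$
Suppose for now that $k\le d$. Then $D\ge t$, $\;10^5N\le1/\epsilon\le k\le d$, and $Mk(k-1)\ge td^2/2$.

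**Lemma 3.1.** *There are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $\{-\theta_0\}\cup[0,1]$ whose moments of orders $2,\dots,t$ agree, such that $\nu_1(\{-\theta_0\})=1/2$ and each gives $(0,1]$ mass at most $1/(2t^6)$.*

*Proof.* Let $P$ be a polynomial of degree at most $t$ with $|P|\le1$ on $[t^{-2},1]$. The extremal property of the Chebyshev polynomial $T_t$ gives
$$|P(-\theta_0)|\le T_t(1+4.5/t^2)\le\cosh3<11.$$
By Hahn–Banach, there is a signed measure $\omega=\omega_+-\omega_-$ on $[t^{-2},1]$, of total variation at most $11$, with $\int P\,d\omega=P(-\theta_0)$ for all $P$ of degree at most $t$. Take
$$
\nu_0=\tfrac12\theta_0^2\theta^{-2}\omega_+,\qquad\nu_1=\tfrac12\delta_{-\theta_0}+\tfrac12\theta_0^2\theta^{-2}\omega_-,
$$
and put the remaining mass at $0$. The moments of order $m$ agree by the choice $P=\theta^{m-2}$. The mass on $(0,1]$ is at most $5.5\,\theta_0^2t^4\le1/(2t^6)$. ∎

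Fix $k$-element sets $S_1,\dots,S_M\subseteq[d]$ such that each pair of distinct points lies in at most $2t$ of them. Random sets have this property by a Chernoff bound. Let $1_S$ be the indicator vector of $S$, and let $I_S=\operatorname{diag}(1_S)$.

For $j\in[M]$ and $i\in[N]$, let $\sigma_{ji}$ be a uniformly random sign vector on $S_j$, extended by zero, and put $X_{ji}=\sigma_{ji}\sigma_{ji}^\top-I_{S_j}$. Under hypothesis $H_b$, draw $\theta_{ji}\sim\nu_b$. All choices are independent. Define
$$
A=20tD\,J+\sum_{j=1}^M\Big(D\,1_{S_j}1_{S_j}^\top+D\,I_{S_j}+\sum_{i=1}^N\theta_{ji}X_{ji}\Big),\qquad p=\frac A{\|A\|_1}.
$$
Let $Z$ be the sum of those $X_{ji}$ with $\theta_{ji}=-\theta_0$. Each entry of $Z$ is a sum of at most $2tN$ independent signs.

Call an outcome *good* if, for each $j$, at most $D$ of the $\theta_{ji}$ are positive, and all entries of $\theta_0Z$ lie in $[-tD,tD]$. By the Chernoff and Hoeffding bounds,
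$$
\Pr[\text{not good}]\le Me^{-D/6}+2d^2e^{-4Dt^5}\le d^{-10}. \tag{1}
$$
This remains true if each coefficient is individually drawn from $\nu_0$, drawn from $\nu_1$, or set to $0$.

For a good outcome, all entries of $A$ are at least $19tD$, and the off-diagonal entries are at most $25tD$. Also $\operatorname{tr}A=20tDd+2DMk$. Hence
$$
19tDd^2\le\|A\|_1\le27tDd^2,\qquad \operatorname{tr}p\le2/k,\qquad p\in\mathcal F(2,\tau). \tag{2}
$$

The lower bound rests on two lemmas.

**Lemma 3.2.** *With probability $1-o(1)$, $p$ is CP under $H_0$ and is $\epsilon$-far from CP under $H_1$.*

**Lemma 3.3.** *Let $\beta=tD/k$. Given $A$, draw independent counts $\operatorname{Poi}(\beta\max\{A_{xy},0\})$. The laws of the array of counts under $H_0$ and $H_1$ are at total variation distance $o(1)$.*

**Theorem 3.4.** *There is an absolute $c>0$ such that, for $1/d\le\tau\le1$ and $\epsilon\le c/\log^7d$, a tester for $\mathcal F(2,\tau)$ needs $\Omega\big(\min\{\tau,\epsilon\}\,d^2/(\epsilon^2\log^{10}d)\big)$ samples.*

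*Proof.* If $k>d$, then $\min\{\tau,\epsilon\}<2/d$ and Theorem 2.4 suffices. Otherwise, suppose a tester uses at most $n_0=t^2D^2d^2/k$ samples. By (2), for a good outcome the total count in Lemma 3.3 has mean at least $19n_0$, so it exceeds $n_0$ with probability $1-o(1)$. Listing the counted cells in random order gives i.i.d. samples from $p$.

By (1), (2) and Lemma 3.2, the tester then distinguishes $H_0$ from $H_1$ with advantage $1/3-o(1)$. This contradicts Lemma 3.3. Finally, $n_0$ has the stated order. ∎

*Proof of Lemma 3.2.* Under $H_0$, the $j$th summand of $A$ equals
$$
\Big(D-\sum_i\theta_{ji}\Big)\big(1_{S_j}1_{S_j}^\top+I_{S_j}\big)+\sum_i\theta_{ji}\big(1_{S_j}1_{S_j}^\top+\sigma_{ji}\sigma_{ji}^\top\big).
$$
For a good outcome all the coefficients are nonnegative. The matrix $1_S1_S^\top+\sigma\sigma^\top$ is the average of the two matrices $(1_S\pm\sigma)(1_S\pm\sigma)^\top$. So $A$ is CP.

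Under $H_1$ we build a witness from $Z$. Condition on the coefficients. We may assume that at least $MN/3$ of them are negative and that at most $D$ are positive for each $j$. Let $n_{xy}\le2tN$ be the number of terms of $Z$ whose support contains both $x$ and $y$.

*Step 1: $Z$ is negatively correlated with $p$.* Write $A=A^+-\theta_0Z$.- The matrix $A^+$ is independent of $Z$ and has off-diagonal entries in $[0,24tD]$. The entries of $Z$ above the diagonal are uncorrelated. So $\langle Z,A^+\rangle$ has mean $0$ and standard deviation $O(tDd\sqrt{tN})=o(Dt^2d^2)$.
- The variable $\langle Z,Z\rangle$ has mean at least $\frac{MN}3k(k-1)\ge tNd^2/6$. Its cross terms are uncorrelated, so its variance is at most $4\sum_{x\ne y}n_{xy}^2\le(4tNd)^2$.

Since $\theta_0tN/6=Dt^2/24$, Chebyshev's inequality gives $\langle Z,A\rangle\le-Dt^2d^2/27$ with probability $1-o(1)$. By (2),
$$
\langle Z,p\rangle\le-t/729. \tag{3}
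$$

*Step 2: $Z$ is nearly copositive.* Fix a unit vector $w$. The terms $Y=w^\top X_{ji}w$ of $w^\top Zw$ are independent, have mean $0$, and satisfy $Y\ge-1$. Their variances sum to $2\sum_{x\ne y}n_{xy}w_x^2w_y^2\le4tN$. Since $e^{-y}\le1-y+y^2$ for $y\ge-1$, we get $\mathbb Ee^{-w^\top Zw}\le e^{4tN}$. With $b=8tN$,
$$
\Pr[w^\top Zw<-b]\le e^{-4tN}.
$$
Let $l=\lceil2tN/\ln d\rceil+1$. There are at most $d^l\le d^2e^{2tN}$ nonnegative integer vectors $m$ with sum $l$. With probability $1-o(1)$, all of them satisfy $m^\top Zm\ge-b\|m\|_2^2$.

For a probability vector $v$, average this inequality over the histogram $m$ of $l$ samples from $v$. As $Z$ has zero diagonal,
$$
l(l-1)\,v^\top Zv\ge-b\big(l+l(l-1)\|v\|_2^2\big).
$$
Since $b/(l-1)\le4\ln d$, the matrix $W=Z+bI+(4\ln d)J$ is copositive. Its entries are at most $9tN$ in absolute value. By (2) and (3),
$$
\langle W,p\rangle\le-\frac t{729}+\frac{16tN}k+4\ln d\le-8\cdot10^{-4}\,t .
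$$
As $N\le10^{-5}/\epsilon$, the witness $W/(9tN)$ has value below $-2\epsilon$ on $p$. Proposition 2.1 completes the proof. ∎

*Proof of Lemma 3.3.* Change the laws of the $MN\le td^2$ coefficients from $\nu_0$ to $\nu_1$ one at a time. In a given step, write $A=A'+\theta X$, where $X=\sigma\sigma^\top-I_S$ is the term being changed, and condition on $A'$. By (1), all entries of $A'$ are at least $19tD$, except with probability $d^{-10}$.

Let $L_{\theta,\sigma}$ be the likelihood ratio of the counts with respect to the case $\theta=0$. Under that reference law, the Poisson generating function gives
$$
\mathbb E\,L_{\theta,\sigma}L_{\theta',\sigma'}=e^{\theta\theta'Q},\qquad Q=\beta\sum_{x\ne y}\frac{\sigma_x\sigma_y\sigma'_x\sigma'_y}{A'_{xy}} .
$$
For independent $\sigma,\sigma'$ we have $\mathbb EQ=0$. Every monomial in the signs has expectation $0$ or $1$, so increasing the weights and adding the diagonal terms can only increase the moments. Thus
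$$
0\le\mathbb EQ^m\le(19k)^{-m}\,\mathbb E(\sigma^\top\sigma')^{2m}\le m!\,(2/19)^m .
$$
Let $P_0,P_1$ be the two conditional laws of the counts. By Cauchy–Schwarz,
$$
\|P_0-P_1\|_1^2\le\sum_{m\ge0}\frac{\mathbb EQ^m}{m!}\Big(\int\theta^m\,d(\nu_0-\nu_1)\Big)^2\le4\sum_{m>t}(2/19)^m\le4^{-t}.
$$
Summing over the steps bounds the total distance by $td^2(d^{-10}+2^{-t})=o(1)$. ∎

### 3.1 Learning with small collision probability

Superimposed cuts also give the learning lower bound. Here a learner must achieve total variation error at most $\epsilon$ with probability $2/3$.

**Theorem 3.5.** *Let $4/d\le\tau\le1$ and $\epsilon\le1/100$. Learning a CP distribution with $\operatorname{tr}p\le\tau$ requires $\Omega(\min\{\tau d^2/\epsilon^4,\ d^2/\epsilon^2\})$ samples, even if $p$ is promised to be $(1+\tau d)$-flat. Without that promise, $O(\min\{\tau d^2\log(e\tau d)/\epsilon^4,\ d^2/\epsilon^2\})$ samples suffice.*

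*Proof.* For the upper bound, combine Lemma 2.3 at $\eta=\Theta(\epsilon^2)$ with a net for the diagonal of logarithmic size $O(d\log(1/\epsilon))$. A class with a total variation cover $\mathcal N$ of radius $\epsilon/10$ can be learned from $O(\epsilon^{-2}\log|\mathcal N|)$ samples [DL01]. The empirical distribution gives the other term.

For the lower bound we choose new parameters. Let $k$ be the power of two in $(1/\tau,2/\tau]$, and set
$$
h=\lfloor d/(2k)\rfloor,\quad D=\min\{k-1,\lfloor(100\epsilon)^{-2}\rfloor\},\quad\theta=100\epsilon\sqrt D\le1,\quad\kappa=\frac1{8h^2k^2D}.
$$
Fix disjoint $k$-element sets $L_1,\dots,L_h,R_1,\dots,R_h$. For $a,b\in[h]$ and $i\in[D]$, let $\sigma_{abi}$ be supported on $L_a\cup R_b$. On $R_b$ it is the $i$th nonconstant row of the Sylvester–Hadamard matrix. On $L_a$ it is $(\omega_{abi},-\omega_{abi})$, where the $\omega_{abi}\in\{\pm1\}^{k/2}$ are independent and uniform. Put
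$$
p=\frac J{2d^2}+\kappa\sum_{a,b,i}\big(1_{L_a\cup R_b}1_{L_a\cup R_b}^\top+\theta\,\sigma_{abi}\sigma_{abi}^\top\big).
$$
This is a CP distribution with trace at most $\frac1{2d}+\frac1{2k}\le\tau$. Each cell lies in at most $hD$ supports, and $2\kappa hD\le1/(dk)$, so $p$ is $(1+\tau d)$-flat.

Each contribution to a cell is either deterministic or has mean $\kappa$ and variance $\kappa^2\theta^2$. Hence $\operatorname{Var}p_{xy}\le\kappa\theta^2\,\mathbb Ep_{xy}$. The mutual information between $\omega$ and $n$ samples is therefore at most
$$
n\,\mathbb E\,\chi^2(p,\mathbb Ep)\le n(2hk)^2\kappa\theta^2=O(n\epsilon^2).
$$

Fix a hypothesis $q$. Let $F(\omega)$ be the sum of $|p_{xy}-q_{xy}|$ over the $h^2k^2/2$ cells with $x$ in the first half of some $L_a$ and $y$ in some $R_b$. On each such cell, $p_{xy}-\mathbb Ep_{xy}$ is $\kappa\theta$ times a sum of $D$ independent signs. Symmetry and Khintchine's inequality give
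$$
\mathbb EF\ge\tfrac12h^2k^2\kappa\theta\sqrt{D/2}\ge4\epsilon .
$$
The function $F$ is convex, and orthogonality of the Hadamard rows makes it $\kappa\theta hk^{3/2}$-Lipschitz. By Talagrand's inequality [Tal95], a convex $L$-Lipschitz function of independent signs deviates from its mean by $u$ with probability $O(e^{-\Omega(u^2/L^2)})$. So
$$
\Pr[d_{\rm TV}(p,q)\le\epsilon]\le\Pr[F\le2\epsilon]\le e^{-\Omega(h^2kD)} .
$$
Fano's inequality now requires $n\epsilon^2=\Omega(h^2kD)=\Omega(d^2\min\{1,\tau/\epsilon^2\})$. ∎

## 4 A tester for flat distributions

Let $q=\sum_zc_zv_zv_z^\top$ be a CP distribution with positive off-diagonal entries and a fixed decomposition. Put $V_z=\operatorname{diag}(v_z)$. Write $X/q$ for the entrywise quotient with its diagonal set to zero, and define the seminorm
$$
[X]_q=\sum_x|X_{xx}|+\sum_zc_z\,\|V_z(X/q)V_z\|_\square .
$$
The tester relies on two facts. The first is the stability lemma.

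**Lemma 4.1.** *There is an absolute $C\ge1$ such that, for every witness $W$ and every symmetric $\Delta$,*
$$
|\langle W,\Delta\rangle|\le\frac14\langle W,q\rangle+C\Big([\Delta]_q+\sum_{x\ne y}\frac{\Delta_{xy}^2}{q_{xy}}\Big).
$$

By Proposition 2.1, a symmetric distribution $p$ is therefore within $O([p-q]_q+\chi^2(p,q))$ of CP. There is no square root on the $\chi^2$ term. The second fact is that sampling noise is small in this seminorm.

**Lemma 4.2.** *Suppose $p,q\in\mathcal F(K,\tau)$. Let $\hat p$ be the counts from $\operatorname{Poi}(n)$ samples of $p$, divided by $n$. Then $\mathbb E[\hat p-p]_q\le4\sqrt{K^3\tau d^2/n}$.*

**Theorem 4.3.** *For $K\ge1$, $1/d\le\tau\le1$ and $0<\epsilon<1$, there is a tester for $\mathcal F(K,\tau)$ that uses $O_K(\tau d^2\log(e\tau d)/\epsilon^2)$ samples.*

*Proof.* Put $\eta=\epsilon/(100CK)$ and $T=\lceil\log_2(1/\eta)\rceil$. Each estimate and test below uses fresh samples.

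*Stage 1: symmetry.* Apply Lemma 2.5 to the two off-diagonal triangles of $p$. With $O(Kd/\epsilon^2)$ samples, it passes symmetric inputs and rejects inputs with $\|p-p^\top\|_\circ\ge\epsilon$. In the remaining case, $(p+p^\top)/2$ is within $\epsilon/4$ of $p$. From now on, swap the coordinates of each sample with probability $1/2$. It suffices to accept CP inputs and reject symmetric inputs that are $\epsilon/2$-far.

*Stage 2: coarse learning.* Take the net of Lemma 2.3 at accuracy $\eta/4$. Set its diagonals to zero and clip its entries to $[0,K/d^2]$. Choose the element $g$ that minimizes $\|g\|_\circ^2-2d^2\langle g,\hat p\rangle$, where $\hat p$ is the empirical distribution of $n$ samples.

Suppose $p$ is CP, so that some $g_0$ in the net has $\|g_0-p\|_\circ^2\le\eta/4$. An element with squared error $u>\eta$ has expected objective at least $3u/4$ above that of $g_0$. Each sample contributes to this difference a term of absolute value at most $2K$ and second moment at most $9Ku$. By Bernstein's inequality, that element is chosen with probability $e^{-\Omega(n\eta/K)}$. So $n=O(K\eta^{-1}\log|\mathcal N|)$ ensures $\|p-g\|_\circ^2\le\eta$ with probability $0.99$.

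Now use Lemma 2.5, simulating the counts for $g$, to pass inputs with $\|p-g\|_\circ^2\le\eta$ and reject those with $\|p-g\|_\circ^2\ge4\eta$.

*Stage 3: refinement.* Let $\mathcal Q$ be the set of CP members $q$ of $\mathcal F(K,\tau)$ with $\|q-g\|_\circ^2\le\eta$. Choose $q_0\in\mathcal Q$. For $i=1,\dots,T$, fix a decomposition of $q_{i-1}$, form $\hat p_i$ as in Lemma 4.2 with $n_i=C'K^3\tau d^2\,2^{T+i}$, and choose $q_i\in\mathcal Q$ with
$$
[\hat p_i-q_i]_{q_{i-1}}\le2^{-i}.
$$
Reject if any of these choices is impossible, and accept otherwise. The stages together use the stated number of samples.

*Analysis.* By Lemma 4.2 and Markov's inequality, the event $[\hat p_i-p]_{q_{i-1}}>2^{-i}$ has probability at most $4\cdot2^{-(T-i)/2}/\sqrt{C'}$. For a large absolute $C'$ these probabilities sum to at most $0.01$. Assume that none of these events occurs and that the earlier subroutines succeed.

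If $p$ is CP, then $p\in\mathcal Q$ is an eligible choice in every round, so the tester accepts.

Conversely, suppose the tester accepts, and let $W$ be a witness with $\langle W,p\rangle=-\delta<0$. Put $a_i=\langle W,q_i\rangle\in[0,1]$ and $\Delta_i=q_i-p$. Then $[\Delta_i]_{q_{i-1}}\le2^{1-i}$ and $\|\Delta_i\|_\circ^2\le9\eta$. By Lemma 4.1, flatness of $q_{i-1}$, and $\eta\le2^{1-i}$,
$$
a_i+\delta=\langle W,\Delta_i\rangle\le\tfrac14a_{i-1}+C(2^{1-i}+9K\eta)\le\tfrac14a_{i-1}+20CK\,2^{-i}.
$$
Induction gives $a_i+\delta\le40CK\,2^{-i}$ for $1\le i\le T$. Hence $\delta\le40CK\eta<\epsilon/2$. By Proposition 2.1, $p$ is not $\epsilon/2$-far. ∎

*Proof of Lemma 4.2.* We recall a standard estimate (see [GT09]). Let $R$ have independent centered entries and rows $R_x$, so that $\|R\|_\square=\max_g\sum_x|R_xg|$. Center the summands, symmetrize with independent signs $e_x$, and apply the contraction principle. This gives
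$$
\mathbb E\|R\|_\square\le\max_g\sum_x\mathbb E|R_xg|+2\,\mathbb E\max_g\sum_xe_xR_xg
\le\sum_x\Big(\sum_y\mathbb ER_{xy}^2\Big)^{1/2}+2\sum_y\Big(\sum_x\mathbb ER_{xy}^2\Big)^{1/2}.
$$
The entries of $(\hat p-p)/q$ have variance at most $s^2=K^3d^2/n$. So the cut norm for component $z$ has mean at most $3s\|v_z\|_2$. Moreover $\sum_zc_z\|v_z\|_2\le\sqrt{\operatorname{tr}q}\le\sqrt\tau$. The diagonal contributes at most $\sqrt{d/n}\le s\sqrt\tau$. ∎

Lemma 4.1 follows from an exact criterion for complete positivity.

**Proposition 4.4.** *Let $r$ be symmetric, with zero diagonal and entries in $[-1,1]$. Let $\Lambda=\operatorname{diag}(\lambda)$ with all $\lambda_x>0$. Suppose that*
$$
\pm r\preceq\tfrac12\Lambda\qquad\text{and}\qquad\sum_{y<x}\frac{r_{xy}^2}{\lambda_y}\le\frac14\quad\text{for every }x.
$$
*Then both matrices $225J+120\Lambda\pm r$ are CP.*

*Proof.* Fix a copositive $W$, and put $a=\langle W,J\rangle\ge0$ and $b=\langle W,\Lambda\rangle\ge0$. By duality, it suffices to show $|\langle W,r\rangle|\le225a+120b$. Define
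$$
\mathcal B=\{G:\ 0\preceq G\preceq\Lambda,\ G_{xx}\le1\text{ for all }x\},\qquad
\mathcal S=\{s\in[-1,1]^{d\times d}:\ s\Lambda^{-1}s^\top\in\mathcal B\}.
$$
For $G\in\mathcal B$ we have $G\Lambda^{-1}G\preceq G$, so $\mathcal B\subseteq\mathcal S$. By the Schur product theorem, $0\preceq G\circ G'\preceq\Lambda\circ G'\preceq\Lambda$ for $G,G'\in\mathcal B$, so $\mathcal B$ is closed under entrywise products. The set $\mathcal S$ is compact and closed under negation. Let $\Gamma=\max_{s\in\mathcal S}|\langle W,s\rangle|$.

*Step 1: bounding $\Gamma$.* Choose $s\in\mathcal S$ with $\langle W,s\rangle=-\Gamma$, and put $G=s\Lambda^{-1}s^\top$. Take independent $P_y^+,P_y^-\sim\operatorname{Poi}(1/(2\lambda_y))$ and define the nonnegative random vectors
$$
\xi_x=\prod_y(1+s_{xy})^{P_y^+}(1-s_{xy})^{P_y^-},\qquad\zeta_y=2\lambda_yP_y^+ .
$$
The Poisson generating function gives
$$
\mathbb E\,\xi_x\xi_y=e^{G_{xy}},\qquad \mathbb E\,\xi_x\zeta_y=1+s_{xy},\qquad \mathbb E\,\zeta\zeta^\top=J+2\Lambda.
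$$
Therefore
$$
\mathbb E(\xi+\zeta)(\xi+\zeta)^\top=4J+2\Lambda+s+s^\top+\sum_{m\ge1}\frac{G^{\circ m}}{m!}.
$$
Pair this identity with $W$. Every $G^{\circ m}$ lies in $\mathcal S$, so $0\le4a+2b-2\Gamma+(e-1)\Gamma$. Hence $\Gamma\le15a+8b$.

*Step 2: expressing $r$ through $\mathcal S$.* Put $E=\Lambda^{-1/2}r\Lambda^{-1/2}$, so that $\frac12I\preceq I+E\preceq\frac32I$. Let $I+E=LL^\top$ be the Cholesky factorization.

Let $\ell_x$ and $u_x$ be the parts of row $x$ of $L$ and of $E$ strictly to the left of the diagonal. Then $u_x=L_{<x}\ell_x$, where $L_{<x}$ is the leading block of size $x-1$. Since $L_{<x}L_{<x}^\top\succeq\frac12I$,
$$
\|\ell_x\|_2^2\le2\|u_x\|_2^2\le\frac1{2\lambda_x},\qquad(1-L_{xx})^2\le1-L_{xx}^2=\|\ell_x\|_2^2 .
$$
So row $x$ of $L-I$ has squared norm at most $1/\lambda_x$. Also, $L-I$ has operator norm less than $3$.

Set $s=\Lambda^{1/2}(L-I)\Lambda^{1/2}$ and $G=s\Lambda^{-1}s^\top$. Then
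$$
r=s+s^\top+G,\qquad0\preceq G\preceq9\Lambda,\qquad G_{xx}\le1.
$$
As $s$ is lower triangular, the first identity gives $|s_{xy}|\le2$. Thus $s/3$ and $G/9$ lie in $\mathcal S$, and $|\langle W,r\rangle|\le15\Gamma\le225a+120b$. ∎

*Proof of Lemma 4.1.* First consider one probability vector $v$, restricted to its support, and put $V=\operatorname{diag}(v)$. Let $r$ be symmetric, with zero diagonal and entries in $[-1,1]$. Put $\rho_x=\sum_yv_yr_{xy}^2$, and order the coordinates so that $\rho$ is nonincreasing. Take $\mu$ from Theorem 2.2 applied to $VrV$. For $\iota>0$, set
$$
\lambda_x=\frac{2\mu_x}{v_x^2}+\frac{4\rho_x}{v_x}+\iota .
$$
Then $\pm r\preceq\Lambda/2$. If $\rho_x>0$, the ordering gives
$$
\sum_{y<x}\frac{r_{xy}^2}{\lambda_y}\le\sum_y\frac{v_yr_{xy}^2}{4\rho_x}=\frac14,
$$
and if $\rho_x=0$ the left side vanishes. So Proposition 4.4 applies. Pair its conclusion with the copositive matrix $VWV$, use $W_{xx}\le1$, and let $\iota\to0$:
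$$
|\langle W,VrV\rangle|\le225\,v^\top Wv+480\Big(\|VrV\|_\square+\sum_{x,y}v_xv_yr_{xy}^2\Big). \tag{4}
$$

Now put $\chi=\sum_{x\ne y}\Delta_{xy}^2/q_{xy}$. Split the off-diagonal part of $\Delta$ as $\Delta'+\Delta''$, where $\Delta''$ keeps the entries with $|\Delta_{xy}|>q_{xy}/900$. Then $\|\Delta''\|_1\le900\chi$. Since $[X]_q\le\|X\|_1$ for every $X$, we also have $[\Delta']_q\le[\Delta]_q+900\chi$.

Apply (4) to $r=900\Delta'/q$ and each $v_z$, and average with the weights $c_z$. Since $\sum_zc_zV_zrV_z=900\Delta'$,
$$
|\langle W,\Delta'\rangle|\le\tfrac14\langle W,q\rangle+480\big([\Delta']_q+900\chi\big).
$$
The diagonal of $\Delta$ and the matrix $\Delta''$ together contribute at most $[\Delta]_q+900\chi$ to $|\langle W,\Delta\rangle|$. ∎
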